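# Acting Greedily While the Model Is Still Changing: Tight Sample Complexity of the SyncMBQ Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synchronous model-based Q-learning (SyncMBQ) applies Bellman sweeps with step size $\alpha$ to an empirical model that is still receiving data. Lim, Lee and Lee bounded the error of its Q-table under a fixed i.i.d. sampling distribution. We determine how many samples its greedy policy needs when the sampling may vary over time. Let $H=1/(1-\gamma)$. For small $\epsilon$ and many actions, the worst-case number of samples per state-action pair is, up to universal constants,
$$\frac{H^4\ln(|\mathcal S||\mathcal A|)}{\epsilon^2}\cdot\frac{1+\ln\frac{1-\alpha\gamma}{1-\gamma}}{1-\alpha\gamma}.$$
The horizon dependence ranges from $H^4\ln H$ at $\alpha\le 1/2$ to $H^5$ at $\alpha=1$. Offline planning on the same data needs only $H^3$. The exponent 5 requires transitions to arrive in batches. With one transition per sweep, the best exponent valid for all step sizes is exactly 4.

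## I. Introduction

Model-based reinforcement learning estimates a Markov decision process and plans in the estimate. Offline methods finish the first task before starting the second. SyncMBQ, studied by Lim, Lee and Lee [1], interleaves them: each new transition updates the model and is followed by one sweep over the Q-table. They prove that
$$\tilde O\Big(\frac{H^4}{d_{\min}\epsilon^2}+\frac H\alpha\Big)\tag{1}$$
transitions give an $\epsilon$-accurate table for every $\alpha\in(0,1]$. Here the pairs are drawn from a fixed distribution with smallest mass $d_{\min}$. To obtain a policy they give up a factor $H$ in accuracy, which turns $H^4$ into $H^6$. They leave more general data collection to future work.

One might hope to improve all of this at once, by showing that the greedy policy attains the offline rate $H^3/\epsilon^2$ for every step size, in whatever order the data arrive. We show that this is false and find the true rate. The contributions are as follows.

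1. We give an MDP and a non-adaptive sampling schedule on which the greedy policy needs the number of samples displayed in the abstract. On the same data, exact planning returns an optimal policy at every sweep. No deterministic step-size sequence with infinite sum beats $H^4\ln H$ (Theorem 2).
2. We prove a matching upper bound for arbitrary adaptive sampling, including a single trajectory (Theorem 1).
3. We show that the obstruction survives in the algorithm of [1] as written, with one transition per sweep. It suffices to let the sampling distribution vary while staying above $d_{\min}$. Up to a burn-in term, (1) then holds for the greedy policy, and its exponent 4 cannot be lowered (Theorem 3).

**Related works on sample complexity:** With a generative model, the optimal policy of the empirical MDP, called the plug-in policy, needs $\tilde O(H^3/\epsilon^2)$ samples per pair [2]–[4]. Zurek and Chen [5] settled this rate up to constants. These analyses use a single fixed model. Li et al. [6] used maximization bias to show that model-free Q-learning needs $\tilde\Omega(H^4/\epsilon^2)$ samples to estimate values. Our main example also uses maximization bias, but its values stay accurate at the $H^3$ rate. The policy fails because of how quickly the bias disappears.

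**Related works on inexact iterations:** Scherrer and Lesner [8] showed that the classical $H^2$ error amplification of approximate value iteration [7] is tight. They use a chain of Bertsekas and Tsitsiklis with costly self-loops, along which an error travels. We borrow this idea. Their errors are chosen adversarially and $\alpha=1$, whereas ours are sampling errors and must survive damping. A horizon gap for the last greedy policy of offline fitted Q-iteration with function approximation appears in [9].

Our upper bound follows Cominetti, Soto and Vaisman [10] and Bravo, Cominetti and Pavez-Signé [11] in controlling a damped iteration by coupled random walks. The bound in [11] uses only the norm of the errors, which here would give the exponent 5 at $\alpha=1/2$. We reach the sharp rate by carrying a variance potential through the coupling.

## II. Preliminaries

### A. Markov decision process

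The MDP has finite state and action sets $\mathcal S$ and $\mathcal A$, transition matrix $P$, rewards $|\mathcal R(s,a,s')|\le1$ and discount factor $\gamma\in[1/2,1)$. Each pair has at most $\Gamma\le|\mathcal S|$ possible next states.

Write $(\mathcal MQ)(s)=\max_aQ(s,a)$ and $TQ=R+\gamma P\mathcal MQ$, where $R$ is the expected reward. The fixed point of $T$ is $Q^*$, and $V^*=\mathcal MQ^*$. The loss of a stationary policy $\pi$ is
$$\operatorname{loss}(\pi)=\|V^*-V^\pi\|_\infty .$$
Inequalities, absolute values and powers of vectors are entrywise. The letters $c$ and $C$ denote positive universal constants, which we do not optimize.

### B. Overview of SyncMBQ

Let $\hat P_k$ and $\hat R_k$ be the sample averages of all transitions observed before sweep $k$, with zero rows for unvisited pairs. Put $\hat T_kQ=\hat R_k+\gamma\hat P_k\mathcal MQ$. Starting from $\|Q_0\|_\infty\le H$, the algorithm computes
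$$Y_k=\hat T_kQ_k,\qquad Q_{k+1}=(1-\alpha)Q_k+\alpha Y_k,\qquad k=0,1,\dots\tag{2}$$
All these tables have norm at most $H$. We write $\pi_k$ for any policy that is greedy for $Q_k$.

A *sampling process* chooses each pair as an arbitrary, possibly random, function of the past. The next state is then drawn from $P$. Any finite number of transitions may arrive between two sweeps. The process has *unit rate* if exactly one arrives, as in [1].

Put $\beta=1-\alpha$ and
$$\Lambda=\Lambda(\alpha)=\frac1{1-\alpha\gamma}\Big(1+\ln\frac{1-\alpha\gamma}{1-\gamma}\Big).$$
Equivalently, $\Lambda=H(1+\ln z)/z$ with $z=\alpha+\beta H$. So $\Lambda$ increases from $1+\ln H$ at $\alpha=0$ to $H$ at $\alpha=1$, and
$$\bar\Lambda/2\le\Lambda\le\bar\Lambda,\qquad \bar\Lambda=\begin{cases}H,&\beta H\le1,\\ (1+\ln(\beta H))/\beta,&\beta H>1.\end{cases}\tag{3}$$

### C. Step sizes as random delays

Let $X$ be geometric, with $\mathbb P[X=i]=a_i=\alpha\beta^{i-1}$ for $i\ge1$. Set $Y_t=Q_0$ for $t<0$, and let $\lambda=1-\alpha/H$. Unrolling (2) and summing a geometric series give
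$$Q_k=\mathbb E_X[Y_{k-X}],\qquad \mathbb E_X[\lambda^{-X}]=1/\gamma.\tag{4}$$
The symbol $\mathbb E_X$ averages over the delays only, with the data held fixed.

## III. Sample Complexity of the Greedy Policy

All proofs are in Appendix II. In Sections III-A and III-B we fix $\delta\in(0,1)$ and an integer $N$, and use
$$L=\ln\frac{3|\mathcal S||\mathcal A|}\delta,\quad N\ge90H^2(\Gamma+L),\quad \xi=6H\sqrt{\frac LN},\quad K=\Big\lceil\frac H\alpha\ln(4N)\Big\rceil.\tag{5}$$
Let $k_0$ be the first sweep at which every pair has at least $N$ samples, and let $k_1=k_0+K$.

### A. Concentration inequality for the noise

Define
$$\phi=1-\frac{(H-Q^*)^2}{5H^2}\in[0,1],\qquad \psi=\phi-\gamma P\mathcal M\phi.$$
The potential $\phi$ is a one-step form of the total-variance argument of [2]. It applies to all policies at once.

**Lemma 1.** *We have $\psi\ge1/(5H)$. There is an event $\mathcal E$ of probability at least $1-\delta$ on which, for all $k\ge k_0$, the noise $w_k=\hat T_kQ^*-Q^*$ and the model satisfy*
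$$|w_k|\le\xi\sqrt\psi,\qquad \max_{s,a}\|\hat P_k(s,a,\cdot)-P(s,a,\cdot)\|_1\le\frac1{3\sqrt5\,H}.$$

Let $\eta_k=\|Y_k-Q_k\|_\infty$ be the Bellman residual in the current model.

**Lemma 2.** *On $\mathcal E$, for all $k\ge k_1$,*
$$\|Q_k-Q^*\|_\infty\le3\xi\sqrt H,\qquad |Y_k-TQ_k|\le2\xi\sqrt\psi,\qquad \operatorname{loss}(\pi_k)\le5\xi\sqrt H+H\eta_k.$$
*Every plug-in policy of the model at sweep $k$ has loss at most $5\xi\sqrt H$.*

Since $\xi\sqrt H=6\sqrt{H^3L/N}$, both the online values and the offline policy attain the $H^3$ rate. Any further loss comes from $\eta_k$.

### B. Bound on the Bellman residual

By (4), $\eta_k$ is controlled by the distance between backups made at different sweeps. We couple the delays of two such backups so that the lag between them performs a random walk.

**Lemma 3.** *There is a function $\omega:\{0,1,\dots\}\to[0,\infty)$ with $\omega(0)=0$ and $\mathbb E\,\omega(X)\le20\sqrt\Lambda$ that has the following property. For each $\ell\ge1$, two copies $X,X'$ of the delay can be coupled so that $\ell'=\ell-X+X'\ge0$ and*
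$$1+\gamma\,(\mathbb E\,\omega(\ell'))^2\le\omega(\ell)^2.\tag{6}$$

**Lemma 4.** *On $\mathcal E$, for all $k\ge k_0+2K$, we have $\eta_k\le81\xi\sqrt\Lambda$. At unit rate we also have $\eta_k\le3H^2/(\alpha N)$.*

Substituting Lemma 4 into Lemma 2 gives the upper bound.

**Theorem 1.** *Assume (5). For every MDP, sampling process and $\alpha\in(0,1]$, with probability at least $1-\delta$, all $k\ge k_0+2K$ satisfy*
$$\operatorname{loss}(\pi_k)\le516\sqrt{\frac{H^4\Lambda(\alpha)L}N}.\tag{7}$$
*At unit rate they also satisfy*
$$\operatorname{loss}(\pi_k)\le30\sqrt{\frac{H^3L}N}+\frac{3H^3}{\alpha N}.\tag{8}$$

At unit rate we may use (7) for $\alpha\le1/2$ and (8) for $\alpha>1/2$. This gives
$$\operatorname{loss}(\pi_k)\le C\sqrt{H^4\ln(eH)L/N}\qquad\text{for every }\alpha\in(0,1].\tag{9}$$

### C. A matching lower bound

The hard MDP is a chain whose actions are all identical, so maximization overestimates the value a little at each state. Extra samples remove these overestimates one state at a time, starting at the far end. We time them to keep pace with the backups, so that the corrections reach the entrance together.

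The entrance also has a slightly costly self-loop, whose Q-value is built from older values. When the value of entering drops, the self-loop becomes greedy. A stationary policy then pays its cost forever.

The timing is supplied by the next lemma, which allows varying step sizes. Let $\alpha_t\in[\alpha,1]$ for $t\ge0$, where $\alpha=0$ is now permitted, and put $\alpha_t=1$ for $t<0$. *Mark* each integer $t$ independently with probability $\alpha_t$.

**Lemma 5.** *Suppose $\sum_{t=0}^{k-1}\alpha_t>H$ and $2\le h\le H/2-1$. There is $\theta_h\in\{1,\dots,k\}$ such that $[\theta_h,k)$ contains exactly $h$ marks with probability at least*
$$\rho_h=\frac1{8\sqrt{1+\beta h}}.$$

**Theorem 2.** *Let $H\ge C$, $|\mathcal S|\ge CH$, $|\mathcal A|\ge2$, $N\ge1$ and $\alpha\in[0,1]$. There is an MDP with $\Gamma=2$ for which the following holds.*

*Run (2) with any deterministic step sizes $\alpha_t\in[\alpha,1]$ whose sum is infinite. For every sufficiently large $k$ there is a deterministic sampling schedule that gives each pair at least $N$ samples before sweep $0$ and under which, with probability at least $1/2$:*

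*(a) for every initial table,*
$$\operatorname{loss}(\pi_k)\ge c\min\Big\{H,\sqrt{\frac{H^4\Lambda(\alpha)\ln|\mathcal A|}N}\Big\};$$

*(b) at every sweep, every plug-in policy has loss zero.*

*If the step size is a sufficiently small constant, depending on $H,N,|\mathcal S|$ and $|\mathcal A|$, the schedule can be taken to have unit rate.*

Let $N^*(\epsilon,\alpha)$ be the least $N$ for which some waiting time $K'$ guarantees
$$\mathbb P[k\ge k_0+K'\text{ and }\operatorname{loss}(\pi_k)>\epsilon]\le1/4$$
for all $k$, all MDPs of the given size, all initial tables and all sampling processes. Define $N_1^*(\epsilon,\alpha)$ in the same way over unit-rate processes.

**Corollary 1.** *If $H\ge C$, $CH\le|\mathcal S|\le|\mathcal A|$ and $\epsilon\le cH/\sqrt{|\mathcal S|}$, then, up to universal constants,*
$$N^*(\epsilon,\alpha)\asymp\frac{H^4\Lambda(\alpha)\ln(|\mathcal S||\mathcal A|)}{\epsilon^2},\qquad \sup_{\alpha\in(0,1]}N_1^*(\epsilon,\alpha)\asymp\frac{H^4\ln H\,\ln(|\mathcal S||\mathcal A|)}{\epsilon^2}.$$

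The worst-case policy loss is therefore $\sqrt{H\Lambda}$ times the value error bound of Lemma 2, up to constants. At $\alpha=1$, the whole factor $H$ in the value-to-policy conversion is necessary. Damping reduces it to $\sqrt{H\ln H}$ and no further.

### D. One transition per sweep

We now return to the protocol of [1]. It collects $m=\lceil d_{\min}^{-1}\ln(2|\mathcal S||\mathcal A|/\delta)\rceil$ transitions and then observes one more before each sweep. Our only change is that the law $d_t$ of the $t$-th pair, given the past, may vary subject to $d_t(s,a)\ge d_{\min}$.

**Theorem 3.** *(a) For every such process, every $\alpha\in(0,1]$ and every $\epsilon\le H$, the greedy policy has loss at most $\epsilon$ with probability at least $1-\delta$ once the number of transitions reaches*
$$\tilde O\Big(\frac{H^4}{d_{\min}\epsilon^2}+\frac{H^2\Gamma}{d_{\min}}+\frac H\alpha\Big).$$

*(b) Let $|\mathcal S|\ge3$, $|\mathcal A|\ge2$, $d_{\min}=1/(2|\mathcal S||\mathcal A|)$ and $Q_0=0$. Let $k\ge2H/\alpha$ and $N=(m+k)d_{\min}$. There are an MDP with $\Gamma=2$ and deterministic distributions $d_t\ge d_{\min}$ such that, with probability at least $1/100$,*
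$$\operatorname{loss}(\pi_k)\ge c\min\Big\{H,\ \frac{H^2}{\sqrt N},\ \frac{H^2}{N\sqrt\alpha}\Big\}.$$

Take $\epsilon\le cH$, $\alpha=\epsilon^2/H^4$ and $|\mathcal S||\mathcal A|\ge CH$. This step size lies in the range where the first term of (1) dominates. Part (b) shows that order $H^4/(d_{\min}\epsilon^2)$ transitions are necessary.

Since $|\mathcal S|$ can be enlarged, the exponent 4 in (a) cannot be lowered even if $H/\alpha$ is replaced by any polynomial in $H$, $1/\alpha$ and $1/\epsilon$. Table I collects the comparisons.

| Method | Samples per pair | Sampling | Criterion |
|---|---|---|---|
| Plug-in [2]–[5] | $\tilde\Theta(H^3/\epsilon^2)$ | generative, offline | policy |
| Q-learning [6] | $\tilde\Theta(H^4/\epsilon^2)$ | generative | value |
| SyncMBQ [1] | $\tilde O(H^4/\epsilon^2)$ | fixed i.i.d. | value |
| SyncMBQ [1] with [7] | $\tilde O(H^6/\epsilon^2)$ | fixed i.i.d. | policy |
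| This paper, each $\alpha$ | $\tilde\Theta\big(H^4/((1-\alpha\gamma)\epsilon^2)\big)$ | arbitrary | policy |
| This paper, worst $\alpha$ | $\tilde\Theta(H^4/\epsilon^2)$ | arbitrary, unit rate | policy |

*Table I. Leading terms for small $\epsilon$.*

## IV. Conclusion

Under time-varying sampling, the greedy policy of SyncMBQ needs a factor $H\Lambda(\alpha)$ more samples in the worst case than offline planning does. The whole gap comes from the Bellman residual left by a model that is still changing.

Our lower bounds do not apply to a fixed i.i.d. distribution. At unit rate they also require a small step size: by (8), the rate $H^3/\epsilon^2$ is recovered after the burn-in when $\alpha\ge\epsilon$. We have not determined the unit-rate complexity for $\epsilon^2/H^4\ll\alpha\ll\epsilon$.

## Appendix I. Technical Lemmas

**Lemma 6 (Bernstein and Hoeffding, maximal form).** *Let $\bar f_n$ be the mean of the first $n$ terms of an i.i.d. sequence with values in $[-b,b]$, mean $\mu$ and variance $\sigma^2$. For $y>0$,*
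$$\mathbb P\Big[\sup_{n\ge N}|\bar f_n-\mu|>\sqrt{\tfrac{2\sigma^2y}N}+\tfrac{4by}{3N}\Big]\le2e^{-y},\qquad \mathbb P\Big[\sup_{n\ge N}(\bar f_n-\mu)>b\sqrt{\tfrac{2y}N}\Big]\le e^{-y}.$$

These are the usual Chernoff bounds for $\bar f_N$. They extend to the supremum by Doob's inequality, because sample means form a reverse martingale.

**Lemma 7 (Klein and Young [12]).** *If $p,\vartheta\in(0,1/2]$ and $\vartheta^2Np\ge3$, then*
$$\mathbb P[\mathrm{Bin}(N,p)\le(1-\vartheta)Np]\ge e^{-9\vartheta^2Np}.$$

**Lemma 8.** *If $W$ is a linear combination of independent fair signs and $\mathbb EW^2=s^2>0$, then $\mathbb P[W>s/2]\ge3/32$.*

This follows from symmetry, the bound $\mathbb EW^4\le3s^4$, and the Paley–Zygmund inequality applied to $W^2$.

## Appendix II. Omitted Proofs

### A. Proof of Lemma 1

Fix a pair. Let $f=\mathcal R(s,a,s')+\gamma V^*(s')$ with $s'\sim P(s,a,\cdot)$. Then $|f|\le H$ and $\mathbb Ef=Q^*(s,a)$. Write $\sigma^2$ for the variance of $f$. Since
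$$H-f=(1-\gamma)\,H(1-\mathcal R)+\gamma\,(H-V^*(s')),$$
convexity of the square gives
$$(H-Q^*)^2+\sigma^2\le4H+\gamma P(H-V^*)^2 .$$
Also $\mathcal M\phi=1-(H-V^*)^2/(5H^2)$. Hence
$$\psi=\frac1H+\frac{\gamma P(H-V^*)^2-(H-Q^*)^2}{5H^2}\ge\frac{\sigma^2+H}{5H^2}.$$

Realize the sampling process by drawing an i.i.d. sequence of next states for each pair in advance, and revealing its $n$-th term at the $n$-th visit. For $k\ge k_0$, each row of the model averages an initial segment of length at least $N$.

By Lemma 6 and $N\ge HL$, with probability at least $1-2e^{-L}$, all $k\ge k_0$ satisfy
$$|w_k(s,a)|\le\sqrt{2\sigma^2L/N}+2\sqrt{HL/N}\le\sqrt{6(\sigma^2+H)L/N}\le\xi\sqrt{\psi(s,a)} .$$
The $\ell_1$ error of the row is a maximum over at most $2^\Gamma$ sign vectors. Apply the second part of Lemma 6 with $y=\Gamma+L$. With probability at least $1-e^{-L}$, this error never exceeds $\sqrt{2(\Gamma+L)/N}\le1/(3\sqrt5H)$. A union bound over pairs finishes the proof. ∎

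### B. Proof of Lemma 2

Let $\kappa=1/(3\sqrt5H)$ and $B=\xi\sqrt H(1+\phi)$. Then $\|B\|_\infty\le2\xi\sqrt H$, and
$$B-\gamma P\mathcal MB=\xi\sqrt H\,(1/H+\psi)\ge2\xi\sqrt\psi,\qquad 3\kappa\xi\sqrt H\le\xi\sqrt\psi.\tag{10}$$

We show by induction that $|Y_t-Q^*|\le B+2H\lambda^{t-k_0}$ for all integers $t$. This is trivial for $t\le k_0$. For $t>k_0$, the induction hypothesis and (4) give
$$|Q_t-Q^*|\le B+2H\lambda^{t-k_0}/\gamma.\tag{11}$$
Since $Y_t-Q^*=w_t+\gamma\hat P_t(\mathcal MQ_t-V^*)$, we obtain
$$|Y_t-Q^*|\le\xi\sqrt\psi+\gamma P\mathcal MB+\kappa\|B\|_\infty+2H\lambda^{t-k_0}.$$
Now (10) closes the induction.

The choice of $K$ ensures
$$2H\lambda^K/\gamma\le H/N\le\xi.\tag{12}$$
So (11) gives the first claim. The second follows from (10) and the identity
$$Y_k-TQ_k=w_k+\gamma(\hat P_k-P)(\mathcal MQ_k-V^*).$$

For the third, let $\pi=\pi_k$ and let $P^\pi$ be its transition matrix on pairs. Greediness gives $TQ_k=R+\gamma P^\pi Q_k$. By the second claim and (10),
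$$(I-\gamma P^\pi)(Q_k-Q^\pi)=Q_k-TQ_k\le\eta_k+(I-\gamma P^\pi)B.$$
The inverse of $I-\gamma P^\pi$ is nonnegative, so $Q_k-Q^\pi\le H\eta_k+B$. Evaluate this at $(s,\pi(s))$ and add $V^*-\mathcal MQ_k\le3\xi\sqrt H$.

Finally, apply the same deterministic argument to a run whose model is always $\hat T_k$ and whose initial table is the fixed point of $\hat T_k$. Its residual is zero, which gives the plug-in claim. ∎

### C. Proof of Lemma 3

If $\beta H\le1$, take $X'=X$ and $\omega(\ell)=\sqrt H$ for $\ell\ge1$. Then (6) is the identity $1+\gamma H=H$, and (3) bounds $\mathbb E\,\omega(X)$.

Now suppose $D=\sqrt{\beta H}>1$. Define
$$G(y)=\frac{12}{\sqrt\beta}\int_0^{\min\{y,D\}}\sqrt{\ln(D/z)}\,dz,\qquad \omega(\ell)=2+G(\alpha\ell)\quad(\ell\ge1).$$
The function $G$ is concave and nondecreasing. Since $\mathbb E[\alpha X]=1$, two applications of Jensen's inequality and (3) give
$$\mathbb E\,\omega(X)\le2+G(1)\le2+12\sqrt{(1+\ln D)/\beta}\le14\sqrt{\bar\Lambda}\le20\sqrt\Lambda .$$

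We use the Mineka coupling [13] with a step $r\in\{1,\dots,\ell\}$. For each $i\ge1$, put mass $a_{i+r}/2$ on each of $(i+r,i)$ and $(i,i+r)$. Put mass
$$a_i-\tfrac12a_{i+r}-\tfrac12a_i\mathbf 1\{i>r\}\ge0$$
on $(i,i)$. Both marginals are $(a_i)$. The lag $\ell'$ equals $\ell+r$ or $\ell-r$ with probability $\beta^r/2$ each, and equals $\ell$ otherwise. Thus
$$\mathbb E\,\omega(\ell')=\omega(\ell)-\beta^r\Delta,\qquad \Delta=\omega(\ell)-\tfrac12\big(\omega(\ell+r)+\omega(\ell-r)\big).$$
Factoring a difference of squares shows that (6) holds whenever $\beta^r\Delta\,\omega(\ell)\ge1$. Put $y=\alpha\ell$.

*Case 1: $y\le1/2$.* Take $r=\ell$. Then $\beta^r\ge1/2$ and $\omega(\ell)\ge2$. By concavity, $\Delta=1+G(y)-G(2y)/2\ge1$.

*Case 2: $1/2<y<D/2$.* Take $r=\lceil1/(2\alpha)\rceil\le\ell$. Then $\alpha r\ge1/2$ and
$$\beta^r\ge\beta\,(1-\alpha(r-1))\ge\beta/2 .$$
We have $[y,y+\frac12]\subset[y,2y]\subset(0,D)$. Concavity and Taylor's theorem give
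$$\Delta\ge G(y)-\frac{G(y+\frac12)+G(y-\frac12)}2\ge\frac1{16}\min_{[y,\,y+1/2]}(-G'')\ge\frac{12}{\sqrt\beta}\cdot\frac1{64\,y\sqrt{\ln(D/y)}}.$$
The integrand of $G$ is decreasing, so $\omega(\ell)\ge(12/\sqrt\beta)\,y\sqrt{\ln(D/y)}$. Therefore $\beta^r\Delta\,\omega(\ell)\ge144/128>1$.

*Case 3: $y\ge D/2$.* Here $\omega(\ell)\ge G(D/2)\ge6\sqrt{H\ln2}\ge\sqrt H$. So (6) holds with $X'=X$. ∎

### D. Proof of Lemma 4

We claim that, for all integers $t'\le t$,
$$|Y_t-Y_{t'}|\le4\xi\,\omega(t-t')\sqrt\phi+2H\lambda^{t'-k_1}.\tag{13}$$
This is trivial if $t=t'$ or $t'\le k_1$. We proceed by induction on $t'$.

Let $t>t'>k_1$. Take the coupling of Lemma 3 for $\ell=t-t'$, and write $\bar\omega=\mathbb E\,\omega(\ell')$. The times $t'-X'$ and $t-X$ remain in order, and $t'-X'<t'$. So (4) and the induction hypothesis give
$$|Q_t-Q_{t'}|\le4\xi\,\bar\omega\sqrt\phi+2H\lambda^{t'-k_1}/\gamma .$$
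By the second claim of Lemma 2 and Jensen's inequality,
$$\begin{aligned}|Y_t-Y_{t'}|&\le4\xi\sqrt\psi+\gamma P\mathcal M|Q_t-Q_{t'}|\\&\le4\xi\Big(\sqrt\psi+\gamma\bar\omega\sqrt{P\mathcal M\phi}\Big)+2H\lambda^{t'-k_1}.\end{aligned}$$
By the Cauchy–Schwarz inequality and (6), the bracket is at most
$$\sqrt{\psi+\gamma P\mathcal M\phi}\;\sqrt{1+\gamma\bar\omega^2}\le\sqrt\phi\;\omega(\ell).$$
This proves (13).

For $k\ge k_1+K$, equations (4), (12) and (13) yield
$$\eta_k\le\mathbb E_X\|Y_k-Y_{k-X}\|_\infty\le80\xi\sqrt\Lambda+\xi\le81\xi\sqrt\Lambda .$$

At unit rate, one new transition changes $\hat T_tQ$ by at most $2H/N$ whenever $t\ge k_0$ and $\|Q\|_\infty\le H$. Write
$$Y_{t+1}-Q_{t+1}=(\hat T_{t+1}Q_{t+1}-\hat T_tQ_{t+1})+(\hat T_tQ_{t+1}-\hat T_tQ_t)+\beta(Y_t-Q_t).$$
The middle term has norm at most $\gamma\alpha\eta_t$, so $\eta_{t+1}\le2H/N+\lambda\eta_t$. Iterating from $\eta_{k_0}\le2H$ and using (12) gives $\eta_k\le3H^2/(\alpha N)$. ∎

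### E. Proof of Lemma 5

Let $t_1>t_2>\cdots$ be the marks below $k$. Let $\nu_t$ count the marks in $[t,k)$, and put $A_t=\sum_{i=t}^{k-1}\alpha_i$. As $t$ decreases, $\nu_t-A_t$ is a martingale, and $t_{h+1}$ is a bounded stopping time. Optional stopping gives $\mathbb EA_{t_{h+1}}=h+1$ and
$$\mathbb E(A_{t_{h+1}}-h-1)^2=\mathbb E\sum_{i=t_{h+1}}^{k-1}\alpha_i(1-\alpha_i)\le\beta(h+1).$$

Let $I$ be the interval of integers $t<k$ with $|A_t-h-1|\le\sqrt{2\beta(h+1)}$. Chebyshev's inequality and the definition of $I$ give
$$\frac12\le\mathbb P[t_{h+1}\in I]=\sum_{t\in I}\alpha_t\,\mathbb P[\nu_{t+1}=h],\qquad \sum_{t\in I}\alpha_t\le1+2\sqrt{2\beta(h+1)}.$$
So some $t\in I$ satisfies
$$\mathbb P[\nu_{t+1}=h]\ge\frac1{2+4\sqrt{2\beta(h+1)}}\ge\rho_h .$$
For this $t$ we have $A_t\le H<A_0$, and hence $t>0$. Take $\theta_h=t+1$. ∎

### F. Proof of Theorem 2

Assume $H\ge4096$ and put $\chi=\max\{27,\ln|\mathcal A|\}$. We may assume $N\ge\chi H^2$. Otherwise we replace $N$ by $\lceil\chi H^2\rceil$, for which the claimed bound is already of order $H$.

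**Step 1: the MDP.** Let $n=\lfloor H/2\rfloor-1$ and
$$\Sigma=\sum_{h=2}^n\frac1{1+\beta h},\qquad p_h=\frac1{2\Sigma(1+\beta h)}\quad(2\le h\le n).$$
Then $\sum_hp_h=1/2$ and $p_h\ge1/H^2$. Comparison with an integral and (3) give
$$\Sigma\ge\frac13\int_0^{n-1}\frac{dy}{1+\beta y}\ge\frac1{12}\int_0^H\frac{dy}{1+\beta y}\ge\frac\Lambda{24}.$$
Set
$$q=e^{-28},\quad \bar Z=\frac1{24}\sqrt{\frac{\chi\Sigma}{2N}},\quad g=\min\Big\{1,\frac{qH\bar Z}{32}\Big\},\quad u^*=\gamma^nH\prod_{h=2}^n(1-p_h).$$

One copy of the chain has states $0,1,\dots,n+1$.

- States $0$ and $n+1$ are absorbing, with rewards $0$ and $1$ respectively.
- At a state $h\in\{2,\dots,n\}$, every action has reward $0$. It *fails*, moving to $0$, with probability $p_h$. Otherwise it moves to $h+1$.
- At state $1$, action $1$ moves to state $2$ with reward $0$. Every other action stays at $1$ with reward $u^*/H-g$.

Entering the chain is worth $u^*$, and staying forever is worth $u^*-Hg$. A policy that stays has loss $Hg$, which is at least the bound in (a). The MDP consists of $\lceil2/q\rceil$ disjoint copies, padded with absorbing states.

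**Step 2: the schedule.** Let $\zeta=g/(8H^2)$ and $N'=N+\lceil\zeta^{-2}\ln(20|\mathcal S||\mathcal A|)\rceil$. Before sweep $0$, give $N'$ samples to each pair $(h,1)$ with $2\le h\le n$, and $N$ samples to all other pairs. Just before sweep $\theta_h$ of Lemma 5, bring each pair $(h,a)$ with $a\ge2$ up to $N'$ samples.

By Hoeffding's inequality, with probability at least $0.9$, every failure frequency based on $N'$ samples is within $\zeta$ of its mean. Call this event $\mathcal F$.

**Step 3: the initial bias.** For $a\ge2$, let $\hat p_h^a$ be the failure frequency in the first $N$ samples of $(h,a)$. Put
$$b_h=\max\{0,\ \max_{a\ge2}(p_h-\hat p_h^a)\},\qquad \bar b_h=\tfrac13\sqrt{\chi p_h/N}.$$
Apply Lemma 7 with $\vartheta^2=\chi/(9Np_h)$. Each action $a\ge2$ has $p_h-\hat p_h^a\ge\bar b_h$ with probability at least $e^{-\chi}$. Hence
$$\mathbb P[b_h\ge\bar b_h]\ge1-\exp\big(-(|\mathcal A|-1)e^{-\chi}\big)\ge q .$$

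Note that $\sum_h\rho_h\bar b_h=\bar Z$. The variable $\sum_h\rho_h\bar b_h\mathbf 1\{b_h\ge\bar b_h\}$ therefore lies in $[0,\bar Z]$ and has mean at least $q\bar Z$. So, with probability at least $q/2$,
$$\sum_h\rho_hb_h\ge q\bar Z/2.\tag{14}$$
The copies are independent. With probability at least $1-e^{-1}-0.1>1/2$, the event $\mathcal F$ holds and some copy satisfies (14). Fix such data and such a copy.

**Step 4: an idealized run.** In each model, replace every frequency based on $N'$ samples by its mean. Let $\bar Q_t$ be the run on these models, started at the fixed point of the model at sweep $0$. Extend it as a constant to $t<0$, and put $\bar V_t=\mathcal M\bar Q_t$.

In this step, expectations are over the marks only. Unrolling (2) shows that $\bar Q_t$ is the expected backup at $\tau(t)$, the last mark below $t$. We have $\bar V_t(0)=0$, $\bar V_t(n+1)=H$, and $\bar V_t(h)\ge0$ for $2\le h\le n$.

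At such a state $h$, the action with the smallest initial failure probability has a smallest one at every sweep. It therefore attains the maximum at every sweep, and
$$\bar V_t(h)=\gamma\,\mathbb E\Big[\big(1-p_h+b_h\mathbf 1\{\tau(t)<\theta_h\}\big)\,\bar V_{\tau(t)}(h+1)\Big].$$

Let $u_t=\bar Q_t(1,1)=\gamma\,\mathbb E\bar V_{\tau(t)}(2)$, and let $t_1>t_2>\cdots$ be the marks below $k$. Iterating the recursion gives
$$u_k=\gamma^nH\,\mathbb E\prod_{h=2}^n\big(1-p_h+b_h\mathbf 1\{t_h<\theta_h\}\big),$$
$$\mathbb Eu_{t_1}=\gamma^nH\,\mathbb E\prod_{h=2}^n\big(1-p_h+b_h\mathbf 1\{t_{h+1}<\theta_h\}\big).$$
The $h$-th factors of both products lie in $[1-p_h,1]$. The second exceeds the first by $b_h$ when $[\theta_h,k)$ contains exactly $h$ marks, and they are equal otherwise.

Now telescope the products, using $\gamma^{n+1}\ge1/2$, $\prod_h(1-p_h)\ge1/2$ and Lemma 5. This gives
$$\gamma(\mathbb Eu_{t_1}-u_k)\ge\frac H4\sum_h\rho_hb_h,\qquad u_k-u^*\le H\sum_hb_h .$$
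The staying action satisfies $\bar Q_k(1,2)\ge u^*/H-g+\gamma\,\mathbb Eu_{t_1}$. Also $\rho_h\ge1/(8\sqrt H)\ge8/H$. Together with (14), these yield
$$\begin{aligned}\bar Q_k(1,2)-\bar Q_k(1,1)&\ge-g+\gamma(\mathbb Eu_{t_1}-u_k)-\frac{u_k-u^*}H\\&\ge-g+\frac H8\sum_h\rho_hb_h\ \ge\ g.\end{aligned}\tag{15}$$

**Step 5: the actual run.** On $\mathcal F$, the actual and idealized operators differ by at most $2H\zeta$ on tables of norm at most $H$. Hence
$$\|Q_{t+1}-\bar Q_{t+1}\|_\infty\le(1-\alpha_t/H)\|Q_t-\bar Q_t\|_\infty+2\alpha_tH\zeta .$$
For every $Q_0$ and all large $k$, it follows that
$$\|Q_k-\bar Q_k\|_\infty\le2H^2\zeta+2H\exp\Big(-\frac1H\sum_{t=0}^{k-1}\alpha_t\Big)\le\frac{3g}8 .$$
By (15), $Q_k(1,2)>Q_k(1,1)$. So $\pi_k$ stays at state $1$, which proves (a).

In every copy and every empirical model, always playing action $1$ from state $1$ is worth at least $u^*-nH\zeta>u^*-Hg$. So no plug-in policy stays. All actions are identical at the other states, which proves (b).

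**Step 6: unit rate.** Let the step size be the constant $\alpha$. Put the batched samples in a queue and release one per sweep. When the queue is empty, sample an absorbing pair.

The model now differs from the batched one at no more than $|\mathcal S||\mathcal A|N'$ sweeps. Each of these adds at most $2\alpha H$ to the error in Step 5. Since $\Lambda\ge1$, the number $g$ is bounded below, and $N'$ above, uniformly in $\alpha$. For small $\alpha$ the added error is therefore at most $g/16$. The total stays below $g/2$, so (15) still forces $\pi_k$ to stay. The proof of (b) is unchanged. ∎

### G. Proof of Corollary 1

Take $\delta=1/4$. Because $\epsilon^2\le H^2/|\mathcal S|$, any $N\ge CH^4L/\epsilon^2$ satisfies (5). The two upper bounds then follow from (7) and (9).

The lower bounds follow from Theorem 2, where $k_0=0$ and $k$ may be arbitrarily large. Here we use $\ln(|\mathcal S||\mathcal A|)\le2\ln|\mathcal A|$ and, for the unit-rate bound, $\Lambda\ge\ln H$. ∎

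### H. Proof of Theorem 3

(a) Take $N=\lceil CH^4\ln(eH)L/\epsilon^2+90H^2(\Gamma+L)\rceil$. After $\lceil8N/d_{\min}\rceil$ transitions, the count of each pair stochastically dominates a binomial variable with mean at least $8N$. It is below $N$ with probability at most $e^{-N}\le e^{-L}$. Take a union bound over pairs, wait $2K$ further sweeps and apply (9). Running this argument with $\delta/2$ in place of $\delta$ gives the claim.

(b) **The MDP.** Use states $1$, $+$ and $-$, padded with absorbing states. The states $\pm$ are absorbing with rewards $\pm1$. At state $1$, action $1$ has reward $0$ and moves to $+$ or $-$ according to a fair sign. The other actions stay at $1$ with reward $-g$, where $g\in(0,1]$ is fixed below. A policy that stays has loss $Hg$.

**The distributions.** Let $J=\lfloor(1+\alpha)/(2\alpha)\rfloor$, so that $1/(4\alpha)\le J\le1/\alpha$. Let $b=\lceil\min\{N,J/2\}\rceil$. Choose $b$ sweeps $k-i$ with $J/2\le i\le J$. For the transition preceding each chosen sweep, let $d_t$ be the equal mixture of the uniform law and the point mass at $(1,1)$. Let all other $d_t$ be uniform.

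The first $m$ transitions visit every pair with probability at least $1/2$. Independently, at least $b/2$ of the chosen transitions sample $(1,1)$ with probability at least $1/2$. The total count of $(1,1)$ has mean at most $2N+b/2\le3N$, so it exceeds $24N$ with probability at most $1/8$.

All three favorable events thus hold with probability at least $1/8$. Condition on a sequence of pairs for which they hold. The signs remain independent and fair.

**The gap at state $1$.** For $t\ge0$ we have $\mathcal MQ_t(\pm)=\pm H(1-\lambda^t)$. So $z_t=Y_t(1,1)$ equals $\gamma H(1-\lambda^t)$ times the mean of the signs seen before sweep $t$. For $t<0$ we have $z_t=0$.

For every integer $t$, we have $Y_t(1,2)\ge-g+\gamma\,\mathbb E_Xz_{t-X}$. With independent delays $X$ and $X'$, (4) gives
$$Q_k(1,2)-Q_k(1,1)\ge-g+W,\qquad W=\sum_{j\ge1}\big(\gamma\,\mathbb P[X+X'=j]-a_j\big)z_{k-j}.$$

For $j\le J$ we have $(j-1)\alpha\le\beta/2$. It follows that $\mathbb P[X+X'=j]\le a_j/2$ and $a_j\ge\alpha/2$. So the coefficient of $z_{k-j}$ in $W$ is at most $-\alpha/4$. Also $k-j\ge H/\alpha$, so $\gamma H(1-\lambda^{k-j})\ge H/4$.

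A sign observed just before sweep $k-i$ enters $z_{k-j}$ only for $j\le i$. If $J/2\le i\le J$, its coefficient in $W$ has magnitude at least
$$\frac J2\cdot\frac\alpha4\cdot\frac H4\cdot\frac1{24N}\ge\frac H{3072N}.$$
Hence $W$ is a linear combination of fair signs with standard deviation at least $s_0=H\sqrt{b/2}/(3072N)$.

Take $g=\min\{1,s_0/2\}$. By Lemma 8, $W>g$ with conditional probability at least $3/32$, and in that case $\pi_k$ stays. The overall probability is at least $3/256>1/100$. Since $b\ge\min\{N,1/(8\alpha)\}$, the loss $Hg$ is at least the stated bound. ∎
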